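# Exact iteration and restart counts for conjugate gradient methods with exact line search in a narrow curved valley

Claude

*Autonomous unpublished manuscript*

## Abstract

Salleh and Alhawarat restart the Hestenes-Stiefel (HS) conjugate gradient method whenever $|g_k^Tg_{k-1}|\ge\|g_k\|^2$. They report few restarts and much better performance than the Fletcher-Reeves (FR) method. We prove limit theorems that quantify both observations for $f=\phi+\frac\kappa2c^2$ on $\mathbb R^n$ as $\kappa\to\infty$. We assume that the valley floor $c=0$ is a smooth hypersurface with definite curvature and that the line search stops at the first stationary point. The initial point lies on the floor or reaches it transversally in one step.

The restarted HS method locks into a cycle of four iterations containing exactly one restart. After rescaling, the cycle is the same for all such functions. The iterates follow the steepest descent curve of $\phi$ on the floor. They cover an arc without critical points in $0.9148\ldots\,\mathcal L\kappa^{1/3}+O(1)$ iterations, where $\mathcal L$ is an explicit integral. Powell's threshold $0.2$ needs asymptotically $1.949\ldots$ times as many.

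The FR method has a different limit: a billiard whose legs are geodesics of the floor. We prove this on every time interval with finitely many bounces, all nondegenerate. The iteration count is then asymptotic to an explicit multiple of $\kappa^{1/2}$. Both theorems apply to Rosenbrock's function from its standard initial point.

**Keywords:** conjugate gradient method; Hestenes-Stiefel formula; Fletcher-Reeves formula; restart condition; curved valley; scaling limit

## 1 Introduction

We study the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $n\ge2$ and $f$ is smooth with gradient $g$. A conjugate gradient (CG) method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}, \tag{2}$$

where $g_k=g(x_k)$. With $y_{k-1}=g_k-g_{k-1}$, the Hestenes-Stiefel (HS) [1], Fletcher-Reeves (FR) [2] and Polak-Ribière-Polyak (PRP) [3] parameters are

$$\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.$$

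Throughout we use the exact line search in Curry's form [4],

$$\alpha_k=\min\{\alpha>0:\ g(x_k+\alpha d_k)^Td_k=0\}. \tag{3}$$

It gives $g_{k+1}^Td_k=0$ and $g_k^Td_k=-\|g_k\|^2$, so the HS and PRP parameters coincide.

For a threshold $\nu>0$, put

$$\theta_k=\frac{g_k^Tg_{k-1}}{\|g_k\|^2},\qquad \beta_k^{(\nu)}=\begin{cases}\beta_k^{\rm HS},&|\theta_k|<\nu,\\ 0,&\text{otherwise.}\end{cases} \tag{4}$$

The second case is called a restart. The test is due to Powell [5], who recommended $\nu=0.2$. The parameter $\beta_k^{\rm ZA}$ of Salleh and Alhawarat [6] is the case $\nu=1$. A related choice is $\beta_k^{\rm HS+}=\max\{0,\beta_k^{\rm HS}\}$, analyzed by Gilbert and Nocedal [7].

Existing theory says little about the relative cost of these methods. The global results in [6-8] give $\liminf\|g_k\|=0$ without an iteration count. The rates of Crowder and Wolfe [9] and Cohen [10] concern the final approach to a minimizer, as does Luenberger's analysis of restarted CG on penalty functions [11]. The bounds of Das Gupta et al. [12] concern the worst case over smooth strongly convex functions. Powell [5] explained why a short FR step tends to be followed by more short steps, whereas PRP recovers. His argument does not determine the length of a run.

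Many standard test functions have a narrow curved valley. Davis, Drusvyatskiy and Jiang [13] use this geometry near degenerate minimizers to design step sizes for gradient descent. For quadratic penalty functions with parameter $\kappa$, the upper bounds of Goyens and Grapiglia [14] scale like $\kappa$ for first-order solvers and $\kappa^{1/2}$ for second-order solvers. Brooks [15] observed iteration counts growing roughly like $\kappa^{1/3}$ for the Levenberg-Marquardt method in a curved valley. We know of no published asymptotically exact count of CG iterations or restarts in such a valley.

## 2 Motivation and the valley model

Three observations in [6] rest on experiments. The ZA test does not restart too often. The FR method is much slower, and its efficiency on Rosenbrock's function depends on the initial point. On multimodal functions, the initial point also decides which minimizer is found. We study these questions for

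$$f(x)=\phi(x)+\frac\kappa2c(x)^2,\qquad\kappa\to\infty, \tag{5}$$

where $\phi,c:\mathbb R^n\to\mathbb R$ are fixed. Rosenbrock's function has this form. The set $M=\{c=0\}$ is called the floor.

**Algorithm 1**

- Step 0. Given $x_1$ and $\varepsilon>0$, put $d_1=-g_1$ and $k=1$.
- Step 1. Stop if $\|g_k\|\le\varepsilon$.
- Step 2. Obtain $\alpha_k$ from (3) and $x_{k+1}$ from (2).
- Step 3. Form $d_{k+1}$, using $\beta^{(\nu)}$ for the whole run or $\beta^{\rm FR}$ for the whole run.
- Step 4. Increase $k$ by one and return to Step 1.

There is no periodic restart. The stopping test is ignored unless it is mentioned. Theorem 3.1 gives the limit path, iteration count and restart frequency for (4). Theorem 4.1 gives the limit path and iteration count for FR.

It is convenient to put $w_k=d_k/\|g_k\|^2$ and $\Delta_k=\alpha_k\|g_k\|^2$. Then

$$x_{k+1}=x_k+\Delta_kw_k,\qquad g_k^Tw_k=-1,\qquad g_{k+1}^Tw_k=0, \tag{6}$$

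$$w_{k+1}=\tau_{k+1}w_k-\frac{g_{k+1}}{\|g_{k+1}\|^2}. \tag{7}$$

Here $\tau_{k+1}=1$ for FR, $\tau_{k+1}=1-\theta_{k+1}$ for HS, and $\tau_{k+1}=0$ at a restart. An HS update satisfies the conjugacy condition $w_{k+1}^Ty_k=0$.

Wherever $\nabla c\ne0$, define

$$\hat n=\frac{\nabla c}{\|\nabla c\|},\qquad G=(I-\hat n\hat n^T)\nabla\phi,\qquad\gamma=\|G\|,\qquad q(x,w)=w^T\nabla^2c(x)w,$$

and put $e=-G/\gamma$ if $\gamma>0$. On $M$, the vector $G$ is the Riemannian gradient of $\phi$. We have

$$g=\nabla\phi+\kappa c\nabla c,\qquad \nabla^2f=\nabla^2\phi+\kappa\nabla c\nabla c^T+\kappa c\nabla^2c. \tag{8}$$

In particular, $g-G$ is a multiple of $\hat n$, and $\|g\|\ge\gamma$.

## 3 Limit properties for the $\beta_k^{\rm ZA}$ method

The following assumption is in force in Sections 3 and 4.

**Assumption 1**

I. The functions $\phi$ and $c$ are of class $C^3$. At every $x\in M$ we have $\nabla c(x)\ne0$, and $q(x,w)>0$ for all nonzero $w\perp\nabla c(x)$.

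II. The point $x_1$ does not depend on $\kappa$. If $x_1\in M$, put $\bar x=x_1$. Otherwise, the ray from $x_1$ in the direction $-c(x_1)\nabla c(x_1)$ meets $M$, first at $\bar x$, and the derivative of $c$ along this ray does not vanish on $[x_1,\bar x]$. In both cases $G(\bar x)\ne0$.

The conditions on $M$ are used only near the limit paths. Negative definite curvature is covered by replacing $c$ with $-c$.

We write $h=\kappa^{-1/3}$. All statements concern sufficiently large $\kappa$, and all $O(\cdot)$ and $o(\cdot)$ terms are uniform in the iteration index. The first lemma holds for both versions of Algorithm 1.

**Lemma 3.1** *There are $k_0\in\{1,2\}$ and a nonzero vector $\bar g=\nabla\phi(\bar x)+\bar\lambda\nabla c(\bar x)$, both independent of $\kappa$, such that*

$$x_{k_0}=\bar x+O(h^3),\qquad g_{k_0}=\bar g+O(h^3),\qquad w_{k_0}=-\bar g/\|\bar g\|^2+O(h^3).$$

*Proof* Every vector of the stated form is nonzero, because $G(\bar x)\ne0$. If $x_1\in M$, take $k_0=1$ and $\bar\lambda=0$.

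Otherwise put $a=-g_1/\kappa=-c(x_1)\nabla c(x_1)+O(h^3)$. Along $x_1+ta$, the derivative of $f/\kappa$ is $cc'+O(h^3)$. By Assumption 1, $c$ has a simple zero within $O(h^3)$ of $\bar x$, and $c'$ is bounded away from zero up to and slightly beyond it. Hence $x_2=\bar x+O(h^3)$. The equation $g_2^Ta=0$ gives

$$\kappa c(x_2)=-\frac{\nabla\phi(x_2)^Ta}{\nabla c(x_2)^Ta}=\bar\lambda+O(h^3)$$

for a constant $\bar\lambda$. Finally, $\theta_2=0$ and $w_1=O(h^3)$, so (7) gives the formula for $w_2$. □

Let $\Gamma:[0,S]\to M$ solve

$$\Gamma'=e(\Gamma),\qquad\Gamma(0)=\bar x,$$

and suppose that $\gamma>0$ on this arc. Thus $\Gamma$ is the steepest descent curve of $\phi$ on $M$, parametrized by arc length. In this section $q(x)$ stands for $q(x,e(x))$. Fix a compact neighborhood $V$ of the arc on which $\nabla c\ne0$, $\gamma>0$ and $q>0$. The natural step length turns out to be

$$\ell(x)=\left(\frac{2\gamma(x)}{\kappa q(x)^2}\right)^{1/3}. \tag{9}$$

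We call iterate $k$ a *floor state with constant $B$* if, with all functions evaluated at $x_k$,

$$|c|\le Bh^3,\qquad\|\gamma w_k-e\|\le Bh,\qquad|\nabla c^Tw_k|\le Bh^2.$$

The next lemma shows that a steepest descent step across the valley produces a floor state.

**Lemma 3.2** *Consider the method (4) and fix $A>0$. Suppose that $x_k\in V$ and*

$$\|g_k\|\le A/h,\qquad|\nabla c(x_k)^Tg_k|\ge\|g_k\|/A,\qquad\|d_k+g_k\|\le Ah^3. \tag{10}$$

*Then $x_{k+1}-x_k=O(h^2)$, there is no restart at $k+1$, and $k+1$ is a floor state whose constant depends only on $A$, $V$, $\phi$ and $c$. Moreover, $\|g_{k+1}\|=\gamma(x_{k+1})+O(1/\|g_k\|)$.*

*Proof* Put $a=\nabla c(x_k)$ and $\hat d=d_k/\|d_k\|=-g_k/\|g_k\|+O(h^3)$. By (8) and (10), $c(x_k)=O(h^2)$. On the ball of radius $3A^3h^2$ about $x_k$ we therefore have

$$\nabla^2f=\kappa\bigl(aa^T+O(h^2)\bigr).$$

In this ball the second derivative along $\hat d$ is at least $\kappa/(2A^2)$. The initial slope is at least $-A/h$. Hence $s=x_{k+1}-x_k$ has length at most $2A^3h^2$, and

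$$y_k=\kappa(a^Ts)\bigl(a+O(h^2)\bigr). \tag{11}$$

Write $g_{k+1}=G(x_{k+1})+\mu\nabla c(x_{k+1})$. This vector is orthogonal to $\hat d$. Also

$$G(x_{k+1})^T\hat d=-\gamma(x_k)^2/\|g_k\|+O(h^2),\qquad|\nabla c(x_{k+1})^T\hat d|\ge\frac1{2A}.$$

It follows that $\mu=O(1/\|g_k\|)$, which proves the last assertion. In particular $g_{k+1}$ is bounded, so $c(x_{k+1})=O(h^3)$.

Since $g_{k+1}^Tg_k=g_{k+1}^T(g_k+d_k)=O(h^3)$, there is no restart. By (7), $w_{k+1}$ is bounded. Conjugacy and (11) then give $\nabla c(x_{k+1})^Tw_{k+1}=O(h^2)$.

At each point, $g$ lies in the plane spanned by $e$ and $\hat n$, and this plane moves by $O(h^2)$ during the step. By (7), $w_{k+1}$ is within $O(h^2)$ of the plane at $x_{k+1}$. It is therefore within $O(h^2)$ of a multiple of $e(x_{k+1})$. The identity $g_{k+1}^Tw_{k+1}=-1$ shows that the multiple is $1/\gamma(x_{k+1})+O(h^2)$. □

Now let $k$ be a floor state with $x_k\in V$, and freeze $\gamma$, $e$, $q$ and $\ell$ at $x_k$. Let $Z,p,\omega$ be constants with $\omega(1-pZ)=1$. We say that iterate $j$ is *in state $(Z,p,\omega)$* if $x_j-x_k=O(h)$ and

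$$c(x_j)=\tfrac12q\ell^2\bigl(Z+O(h)\bigr),\qquad\gamma w_j=\omega e+O(h),\qquad\gamma\nabla c(x_j)^Tw_j=q\ell\omega\bigl(p+O(h)\bigr).$$

The floor state itself is in state $(0,0,1)$. The evolution of these states does not depend on $\phi$, $c$ or $n$.

**Lemma 3.3** *Let iterate $j$ be in state $(Z,p,\omega)$, and put*

$$Q(t)=(p+t)(Z+2pt+t^2)-1.$$

*Let $t_*$ be the first zero of $Q$ as $t$ moves from $0$ in the direction of the sign of $\omega$, and suppose that it is simple. Put $Z^+=1/(p+t_*)$. Then*

$$x_{j+1}=x_j+t_*\ell e+O(h^2),\qquad g_{j+1}=\frac{\gamma}{q\ell}\bigl(Z^+\nabla c(x_k)+O(h)\bigr),\qquad\theta_{j+1}=\frac Z{Z^+}+O(h). \tag{12}$$

*If $Z^+\ne Z$ and there is no restart, then iterate $j+1$ is in state $(Z^+,p^+,\omega^+)$, where*

$$\omega^+=\Bigl(1-\frac Z{Z^+}\Bigr)\omega,\qquad p^+=\frac{1-1/\omega^+}{Z^+}=-\frac Z{2p+t_*}. \tag{13}$$

*Proof* Parametrize the search line by $x(t)=x_j+t\ell\gamma w_j/\omega$. For bounded $t$, Taylor's formula gives

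$$c(x(t))=\tfrac12q\ell^2\bigl(Z+2pt+t^2+O(h)\bigr),\qquad\frac d{dt}c(x(t))=q\ell^2\bigl(p+t+O(h)\bigr),$$

and $\frac d{dt}\phi(x(t))=-\gamma\ell(1+O(h))$. By (9), $\frac12\kappa q^2\ell^4=\gamma\ell$. Thus

$$\frac d{dt}f(x(t))=\gamma\ell\bigl(Q(t)+O(h)\bigr).$$

Since $Q(0)=-1/\omega\ne0$ and $t_*$ is simple, the line search ends at $t_*+O(h)$. There $c=\frac12q\ell^2(Z^++O(h))$, because $Q(t_*)=0$.

The formula for $g_{j+1}$ follows from (8) and $\frac12\kappa q\ell^2=\gamma/(q\ell)$. The same formula with $Z$ in place of $Z^+$ holds for $g_j$. This proves (12).

The last term in (7) is $O(h)$, so $\gamma w_{j+1}=\omega^+e+O(h)$. By (6) and (8),

$$-1=g_{j+1}^Tw_{j+1}=-\omega^++O(h)+\frac{Z^++O(h)}{q\ell}\,\gamma\nabla c(x_{j+1})^Tw_{j+1}.$$

This gives the first expression for $p^+$. The second follows from $1/\omega=1-pZ$ and $Z^+-Z=t_*(2p+t_*)$. □

Define $\rho_1,\rho_2,\rho_3$ as the unique positive roots of

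$$\rho_1^3+\rho_1=1,\qquad\rho_2^3-\rho_1\rho_2=1,\qquad\rho_3^3-(p_*^2-1/\rho_2)\rho_3=1,$$

where $p_*=1/(1-\rho_1\rho_2)$. Numerically,

$$\rho_1\approx0.68233,\qquad\rho_2\approx1.22437,\qquad p_*\approx6.07607,\qquad\rho_3\approx6.02229.$$

Applying Lemma 3.3 four times gives Table 1.

**Table 1** The steps after a floor state, as long as no restart occurs

| Step | State $(Z,p,\omega)$ | $Q$, with $z=p+t$ | $t_*$ | $Z^+$ | Limit of $\theta$ |
|---|---|---|---|---|---|
| 1 | $(0,0,1)$ | $z^3-1$ | $1$ | $1$ | $0$ |
| 2 | $(1,0,1)$ | $z^3+z-1$ | $\rho_1$ | $1/\rho_1$ | $\rho_1\approx0.682$ |
| 3 | $(1/\rho_1,-1/\rho_1,\rho_1^3)$ | $z^3-\rho_1z-1$ | $\rho_2+1/\rho_1$ | $1/\rho_2$ | $\rho_2/\rho_1\approx1.794$ |
| 4 | $(1/\rho_2,\ p_*,\ \rho_1^2(\rho_1-\rho_2))$ | $z^3-(p_*^2-1/\rho_2)z-1$ | $\rho_3-p_*$ | $1/\rho_3$ | $\rho_3/\rho_2\approx4.919$ |

The first three cubics have negative discriminant, so each has one real zero, which is simple. In the fourth row $\omega<0$ and $Q>0$ at $z=p_*$. Hence $z$ decreases from $p_*$ to the unique positive zero $\rho_3$, which is also simple.

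The last column divides the thresholds into the windows of Table 2. There $\Lambda$ is the sum of the values $t_*$ up to the restart.

**Table 2** Period $m$ and advance $\Lambda$ of the cycle

| Threshold | $m$ | $\Lambda$ | $m/\Lambda$ |
|---|---|---|---|
| $0<\nu<\rho_1$ (includes Powell's $0.2$) | 3 | $\Lambda_3=1+\rho_1$ | $1.7832\ldots$ |
| $\rho_1<\nu<\rho_2/\rho_1$ (includes ZA) | 4 | $\Lambda_4=\Lambda_3+\rho_2+1/\rho_1$ | $0.9148\ldots$ |
| $\rho_2/\rho_1<\nu<\rho_3/\rho_2$ | 5 | $\Lambda_5=\Lambda_4+\rho_3-p_*$ | $1.1578\ldots$ |

**Theorem 3.1** *Suppose that Assumption 1 holds and that $\gamma>0$ on $\Gamma([0,S])$. Apply Algorithm 1 with (4), where $\nu$ lies in one of the windows of Table 2. Put*

$$N(s)=\frac m\Lambda\,\kappa^{1/3}\mathcal L(s),\qquad\mathcal L(s)=\int_0^s\left(\frac{q^2}{2\gamma}\right)^{1/3}\!\!(\Gamma(s'))\,ds'. \tag{14}$$

*Then the following hold as $\kappa\to\infty$.*

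(i) *For $2\le k\le N(S)$, we have $x_k=\Gamma(N^{-1}(k))+O(\kappa^{-1/3})$.*

(ii) *In this range, consecutive restarts are exactly $m$ iterations apart, and the first $k$ iterations contain $k/m+O(1)$ restarts.*

(iii) *Fix $\varepsilon>0$. Suppose that $\gamma(\Gamma(s))>\varepsilon$ for $s<S$, that $\gamma(\Gamma(S))=\varepsilon$, and that $(\gamma\circ\Gamma)'(S)<0$. Then Algorithm 1 stops after $N(S)+O(1)$ iterations.*

*The same statements, with $m=4$ and $\Lambda=\Lambda_4$, hold for $\beta_k^{\rm HS+}$.*

*Proof* If the vector $\bar g$ of Lemma 3.1 is tangent to $M$, then $\bar g=G(\bar x)$ and $k_0$ is a floor state. Otherwise (10) holds at $k_0$ for some fixed $A$, and $k_0+1$ is a floor state. In both cases the method reaches a floor state within $O(h^2)$ of $\bar x$ without restarting.

Let $k$ be any floor state whose position is in $V$, at a fixed positive distance from the boundary. By Table 1, the first restart after $k$ occurs at $k+m-1$. By (12), the gradient there has size comparable to $1/h$ and makes an angle $O(h)$ with $\nabla c$. So (10) holds at that iterate.

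The constant $A$ in (10) can be chosen from the leading term of (12), independently of the constant of the floor state $k$. Lemma 3.2 therefore shows that $k+m$ is a floor state with a constant that does not grow from cycle to cycle. Consequently, the successive floor points $z_0,z_1,\ldots$ satisfy

$$z_{i+1}=z_i+h\Lambda\left(\frac{2\gamma}{q^2}\right)^{1/3}\!\!(z_i)\,e(z_i)+O(h^2) \tag{15}$$

with a uniform error term.

Equation (15) is Euler's scheme, with step $h$ and local error $O(h^2)$, for a $C^1$ vector field. The trajectory of this field from $\bar x$ reaches $\Gamma(s)$ at time $\mathcal L(s)/\Lambda$, and it extends slightly beyond $\Gamma(S)$. By the discrete Gronwall inequality, $z_i$ stays within $O(h)$ of this trajectory at time $ih$. In particular, it stays away from the boundary of $V$. Each cycle takes $m$ iterations, contains one restart, and has diameter $O(h)$. This proves (i) and (ii).

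For (iii), apply (i) on a slightly longer arc, and let $C$ be a large constant. For $2\le k\le N(S)-C$ we have $\|g_k\|\ge\gamma(x_k)>\varepsilon$, and the test also fails at $k=1$. At a floor state that follows a restart, Lemma 3.2 and (12) give $\|g_k\|=\gamma(x_k)+O(h)$. This is less than $\varepsilon$ at the first such state after $N(S)+C$.

Finally, HS+ restarts exactly when $\theta_k\ge1$. Along the cycle, the limits of $\theta_k$ are $0$, $0$, $\rho_1$ and $\rho_2/\rho_1$. So HS+ makes the same decisions as (4) with $\nu=1$. □

## 4 Limit properties for the $\beta_k^{\rm FR}$ method

We first describe the limit path. Put

$$\chi(x,w)=-\tfrac12-G(x)^Tw.$$

Define a continuous curve $\xi(t)$ on $M$ with $\xi(0)=\bar x$, together with its *height*

$$E(t)=\phi(\bar x)-\frac t2-\phi(\xi(t)),\qquad\text{so that}\quad\dot E=\chi(\xi,\dot\xi). \tag{16}$$

The time $t_0=0$ counts as a bounce, with incoming velocity $\dot\xi(0^-)=0$. At a bounce time $t_i$ the velocity changes by

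$$\dot\xi(t_i^+)=\dot\xi(t_i^-)-\frac{1+2G^T\dot\xi(t_i^-)}{\|G\|^2}\,G,\qquad G=G(\xi(t_i)). \tag{17}$$

The curve then follows a geodesic of $M$,

$$\ddot\xi=-q(\xi,\dot\xi)\frac{\nabla c(\xi)}{\|\nabla c(\xi)\|^2}, \tag{18}$$

until the next zero $t_{i+1}$ of $E$. Rule (17) reverses the sign of $\dot E$. Thus $(\xi,E)$ is a billiard in $M\times[0,\infty)$.

A bounce is *nondegenerate* if $G(\xi(t_i))\ne0$ and $\chi(\xi(t_i),\dot\xi(t_i^-))<0$. The billiard is *regular on $[0,T]$* if it is defined there, $E(T)>0$, and it has finitely many bounces, all nondegenerate. The bounce at $t_0$ is nondegenerate, so the billiard is regular for all small $T>0$.

Geodesic motion as the limit of a strong constraining potential is classical in mechanics [16]. The function $I$ in the proof of Lemma 4.2 is modeled on the approximate invariant of a billiard near a convex wall [17]. No result from those papers is needed.

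For FR, (6) and (7) give

$$\|w_{k+1}\|^2=\|w_k\|^2+\|g_{k+1}\|^{-2}. \tag{19}$$

By Lemma 3.1, $\|w_k\|$ is therefore bounded away from zero for $k\ge k_0$. In this section we put

$$R=\log\kappa,\qquad Z_k=c(x_k)/h^2,\qquad\lambda_k=\kappa c(x_k)=Z_k/h,\qquad E_k=\tfrac\kappa2c(x_k)^2=\tfrac12hZ_k^2.$$

An iterate is *low* if $|Z_k|\le R$ and *high* if $Z_k>R$. The first lemma describes the motion on the wall of the valley.

**Lemma 4.1** *Suppose that $k\ge k_0$, that $x_k$, $w_k$ and $E_k$ are bounded, and that $Z_k\ge R/2$. Then $q_k=q(x_k,w_k)$ is bounded below by a positive constant, and*

$$\Delta_k=\frac{1+o(1)}{\lambda_kq_k},\qquad Z_{k+1}=(1+o(1))Z_k, \tag{20}$$

$$\frac{w_{k+1}-w_k}{\Delta_k}=-q_k\frac{\nabla c(x_k)}{\|\nabla c(x_k)\|^2}+o(1),\qquad\frac{E_{k+1}-E_k}{\Delta_k}=\chi(x_k,w_k)+o(1). \tag{21}$$

*Proof* Since $E_k$ is bounded, $x_k$ is within $o(1)$ of $M$. By (6) and (8), $\nabla c(x_k)^Tw_k=O(1/\lambda_k)$. Thus $w_k$ is nearly tangent, and Assumption 1 bounds $q_k$ from below.

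Put $\psi(t)=f(x_k+tw_k)$, and consider $0\le t\le2/(\lambda_kq_k)$. On this interval $\nabla c^Tw_k=O(1/\lambda_k)$. Since $\kappa/\lambda_k^3=Z_k^{-3}=o(1)$, we have

$$\kappa c=\lambda_k+O(\kappa/\lambda_k^2)=\lambda_k(1+o(1)),\qquad\kappa(\nabla c^Tw_k)^2=o(\lambda_k).$$

By (8), $\psi''=\lambda_kq_k(1+o(1))$. Together with $\psi'(0)=-1$, this gives (20) and

$$f(x_{k+1})-f(x_k)=-\Delta_k\bigl(\tfrac12+o(1)\bigr).$$

Subtracting $\phi(x_{k+1})-\phi(x_k)=\Delta_k(G(x_k)^Tw_k+o(1))$ gives the second formula in (21). The first follows from (7), (20) and $g_{k+1}=\lambda_k(\nabla c(x_k)+o(1))$. □

Next we treat a bounce. Fix $z\in M$ with $G(z)\ne0$, and a tangent vector $\eta$ with $\chi(z,\eta)=-\delta<0$. Let $\eta^+$ be its image under (17). Near $z$, let $\Pi(x)$ be the orthogonal projector onto $\{G(x),\hat n(x)\}^\perp$, and put

$$J(x,w)=\chi(x,w)^2+\gamma(x)^2\bigl(\hat n(x)^Tw\bigr)^2.$$

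The set

$$\mathcal C=\{w:\ \Pi(z)w=\Pi(z)\eta,\ J(z,w)=\delta^2\}$$

is a circle. It meets the tangent space of $M$ at exactly two points: $\eta$, where $\chi=-\delta$, and $\eta^+$, where $\chi=\delta$.

**Lemma 4.2** *Suppose that iterate $k\ge k_0$ is low, that $x_k=z+o(1)$, and that $\operatorname{dist}(w_k,\mathcal C)=o(1)$. Then there is a first later iterate $k'$ that is not low. It satisfies*

$$k'-k=O(R^4),\qquad\sum_{j=k}^{k'-1}\Delta_j=o(1),\qquad R<Z_{k'}\le R+1,\qquad w_{k'}=\eta^++o(1).$$

*Moreover, $x_j=z+o(1)$ for $k\le j\le k'$.*

*Proof* Each iteration consists of a *move*, which changes $x$ with $w$ fixed, and a *turn*, which changes $w$ with $x$ fixed.

*Step 1: invariants of a turn.* At $x_{j+1}$, write $g=G+\mu\hat n$ and $u=\|g\|^{-2}=1/(\gamma^2+\mu^2)$. Let $\chi^-,v^-$ be the values of $\chi$ and $\hat n^Tw$ before the turn, and $\chi^+,v^+$ their values after it. From $g^Tw_j=0$ and $w_{j+1}=w_j-ug$ we obtain

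$$\mu v^-=\chi^-+\tfrac12,\qquad\chi^+=\chi^-+u\gamma^2,\qquad(v^+)^2-(v^-)^2=-u(\chi^-+\chi^+). \tag{22}$$

Thus a turn preserves $J$ exactly. It also preserves $\Pi w$.

*Step 2: moves are short.* Let $j$ be low, with $x_j$ near $z$ and $w_j$ bounded. Write $c(t)=c(x_j+tw_j)$ and $Z(t)=c(t)/h^2$. By Assumption 1 and compactness, there are constants $a>0$ and $\bar t\in(0,1]$ such that either $|c'|\ge a$ throughout $[0,\bar t\,]$ or $c''\ge a$ throughout. In both cases

$$\max_{[0,t]}|c|\ge at^2/16\qquad(0\le t\le\bar t\,).$$

Until the line search ends, $f$ decreases and $\phi$ changes at a bounded rate. Hence

$$Z(t)^2\le Z(t')^2+O\bigl((t-t')/h\bigr)\qquad(0\le t'\le t\le\min\{\Delta_j,\bar t\,\}).$$

Combining these estimates gives $(t/h)^4=O(R^2+t/h)$. So the line search ends before $\bar t$, and

$$\Delta_j=O(h\sqrt R),\qquad Z(t)^2\le Z(t')^2+O(\sqrt R)\qquad(0\le t'\le t\le\Delta_j). \tag{23}$$

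In particular, $|Z(t)|\le R+1$ during the move.

Consider up to $R^5$ consecutive low iterates beginning at $k$. A move changes $x$, $J$ and $\Pi w$ by $O(\Delta_j)$, and a turn changes none of them. Bounds on $J$ and $\Pi w$ give a bound on $w$. Since $hR^{11/2}=o(1)$, induction shows that throughout these iterations

$$x=z+o(1),\qquad\operatorname{dist}(w,\mathcal C)=o(1),\qquad\sum\Delta_j=o(1). \tag{24}$$

*Step 3: the low iterates end.* Put

$$I(x,w)=(\nabla c(x)^Tw)^2-2c(x)q(x,w)+C_0Rh^2.$$

Choose the constant $C_0$ so large that, during the iterations under consideration,

$$Rh^2\le I-(\nabla c^Tw)^2\le2C_0Rh^2.$$

Along a move, $dI/dt=-2c\,D^3c[w,w,w]=O(Rh^2)$. So the move changes $I$ by $O(R^{3/2}h^3)$. At the following turn, the term $cq$ changes by $O(|c|/\|g\|)=O(h^3)$.

Since $\|g\|=O(R/h)$, we have $h^2/R^2=O(u)$. Both errors are therefore $o(u)$. With $I_j=I(x_j,w_j)$, equation (22) gives

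$$I_{j+1}-I_j=-u\bigl(\|\nabla c(x_{j+1})\|^2(\chi^-+\chi^+)+o(1)\bigr). \tag{25}$$

By (22), the quantity $(v^-)^2/u=\gamma^2(v^-)^2+(\chi^-+\frac12)^2$ is bounded. Consequently,

$$(v^-)^2=O(u),\qquad I_j=O\bigl((v^-)^2+Rh^2\bigr)=O(R^3u). \tag{26}$$

Call a turn *small* if $u<u_0$, where $u_0>0$ is a sufficiently small constant. By (19) and (24), only $O(1)$ turns are not small. At a small turn, $J=\delta^2+o(1)$ and (26) give $|\chi^-|\ge3\delta/4$, while (22) gives $|\chi^+-\chi^-|\le\delta/4$. A move changes $\chi$ by $o(1)$. Hence, during a run of consecutive small turns, $\chi$ keeps its sign and $|\chi^-+\chi^+|\ge\delta$.

By (25) and (26), there is a constant $a_1>0$ such that, in each such run, one of the inequalities

$$I_{j+1}\ge(1+a_1R^{-3})I_j,\qquad I_{j+1}\le(1-a_1R^{-3})I_j$$

holds at every step. Since $Rh^2\le I_j=O(1)$, a run has $O(R^3\log\kappa)=O(R^4)$ steps. There are $O(1)$ runs. So the low iterates end after $O(R^4)$ steps, before the limit $R^5$ is reached.

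*Step 4: the exit.* Put $j=k'-1$. We have $R<|Z_{k'}|\le R+1$. By (23), $Z(t)^2\ge R^2-O(\sqrt R)$ throughout the last move. So $Z(t)$ has constant sign there, and $|Z(t)|\ge R/2$.

At the end of this move, (6) gives $\nabla c^Tw_j=O(h/R)$, so $q(x_{k'},w_j)$ is bounded below by a positive constant. The second derivative of $f$ along the line is nonnegative at the first stationary point. By (8),

$$0\le O(1)+O\bigl(1/(hR^2)\bigr)+q(x_{k'},w_j)Z_{k'}/h.$$

This forces $Z_{k'}>0$. Hence $Z_j\ge R/2$, and Lemma 4.1 applies to step $j$.

Since $E_{k'}>E_j$, formula (21) gives $\chi(x_j,w_j)\ge-o(1)$. The vector $w_j$ is within $o(1)$ of both $\mathcal C$ and the tangent space. It must therefore equal $\eta^++o(1)$. Finally, $w_{k'}-w_j=o(1)$ by (20) and (21). □

**Theorem 4.1** *Suppose that Assumption 1 holds and that the billiard (16)-(18) is regular on $[0,T]$. Apply Algorithm 1 with $\beta_k^{\rm FR}$, and put $T_k=\sum_{j=k_0}^{k-1}\Delta_j$. For large $\kappa$, the sequence $T_k$ passes $T$, with increments $o(1)$ until then. Uniformly over $k\ge k_0$ with $T_k\le T$,*

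$$x_k=\xi(T_k)+o(1),\qquad f(x_k)=\phi(\bar x)-\tfrac12T_k+o(1), \tag{27}$$

$$k=\sqrt{2\kappa}\left(\int_0^{T_k}q(\xi,\dot\xi)\sqrt{E}\,dt+o(1)\right). \tag{28}$$

*Moreover, $\|g_k\|\to\infty$ uniformly, except at $O(\log^4\kappa)$ iterates that lie within $o(1)$ of the bounce points.*

*Proof* By Lemma 3.1, iterate $k_0$ is low and $w_{k_0}=-\bar g/\|\bar g\|^2+o(1)$. This limit is obtained from $w=0$ by a turn with gradient $\bar g$. By (22), it lies on the circle $\mathcal C$ for $z=\bar x$ and $\eta=0$. So Lemma 4.2 applies at $t_0$.

Suppose that Lemma 4.2 applies at the bounce $t_i$, with $T_k=t_i+o(1)$. It produces a high iterate $k'$ such that

$$T_{k'}=t_i+o(1),\qquad(x_{k'},w_{k'},E_{k'})=(\xi(t_i),\dot\xi(t_i^+),0)+o(1).$$

While the iterates remain high and bounded, (6) and (21) form an Euler scheme for the locally Lipschitz system

$$\dot x=w,\qquad\dot w=-q(x,w)\frac{\nabla c(x)}{\|\nabla c(x)\|^2},\qquad\dot E=\chi(x,w).$$

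Its step sizes and its consistency error are $o(1)$. The exact solution is the next leg of the billiard, which we prolong slightly past its endpoint without bouncing. By Gronwall's inequality, the iterates stay within $o(1)$ of this solution as long as they are high. In particular, they stay bounded. By (20), each step advances $T_k$ by at least a constant times $\kappa^{-1/2}$.

We now determine when the high iterates end. By (20), $Z_k$ stays positive. On a short fixed interval after $t_i$, the function $\chi$ is positive and bounded away from zero. So $E_k$ increases there, and the iterates stay high. On compact subintervals of the rest of the leg that exclude the next bounce, $E$ is positive, while the threshold $hR^2/2$ tends to zero. The iterates stay high there too. For the last leg, this carries them past $T$.

If the leg ends at a bounce $t_{i+1}$, the prolonged height is negative just after $t_{i+1}$, whereas $E_k\ge0$. So the high iterates end at time $t_{i+1}+o(1)$. The first iterate that is not high has $Z_k>0$ and is therefore low. Its position and direction are within $o(1)$ of $\xi(t_{i+1})$ and $\dot\xi(t_{i+1}^-)$. Hence Lemma 4.2 applies at $t_{i+1}$.

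Induction over the finitely many bounces gives $x_k=\xi(T_k)+o(1)$ and $E_k=E(T_k)+o(1)$. Together with (16), this proves (27).

The low iterates number $O(R^4)=o(\sqrt\kappa)$. At each high iterate, (20) gives

$$1=(1+o(1))\sqrt{2\kappa E_k}\,q_k\Delta_k.$$

Summing gives a Riemann sum for the integral in (28). Finally, by (8), the gradient norm at a high iterate is at least a constant times $R/h$. □

The billiard is itself a CG method on $M$. If $G^T\dot\xi(t_i^-)=0$, then (17) is the FR update (7) with the Riemannian gradient. Suppose that a leg starts with $G^T\dot\xi=-1$ and that $\phi$ is a strictly convex quadratic along it. Then (16) shows that the leg ends exactly at the minimizer along that geodesic.

## 5 Examples and discussion

Consider Rosenbrock's function

$$f(X,Y)=(1-X)^2+b(X^2-Y)^2,\qquad x_1=(-1.2,1).$$

Here $c=X^2-Y$ and $\kappa=2b$. Along the ray $(-1.2+2.4t,\,1+t)$ we have $c=0.44-6.76t+5.76t^2$. So Assumption 1 holds with $\bar x=(\bar X,\bar X^2)$, where $\bar X\approx-1.0340$. On the floor, for $X<1$,

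$$ds=\sqrt{1+4X^2}\,dX,\qquad\gamma=\frac{2(1-X)}{\sqrt{1+4X^2}},\qquad q(x,e)=\frac2{1+4X^2}. \tag{29}$$

Let $\gamma_0=\gamma(\bar x)$, let $s(X)$ be the arc length from $\bar x$, and put

$$H(X)=(1-\bar X)^2-(1-X)^2-\tfrac12\gamma_0s(X).$$

**Corollary 5.1** *Fix $0<\varepsilon<1$, and let $X_\varepsilon\in(0,1)$ be the point where $\gamma=\varepsilon$. With the line search (3), the following hold as $b\to\infty$.*

(i) *The ZA method stops after*

$$\frac6{\Lambda_4}(2b)^{1/3}\Bigl((1-\bar X)^{2/3}-(1-X_\varepsilon)^{2/3}\Bigr)+O(1)$$

*iterations. Up to $O(1)$, one quarter of them are restarts. The coefficient of $b^{1/3}$ tends to $2.775\ldots$ as $\varepsilon\to0$.*

(ii) *The FR method first crosses the line $X=1$ after*

$$\left(\frac4{\gamma_0}\int_{\bar X}^1\sqrt{\frac{H(X)}{1+4X^2}}\,dX+o(1)\right)b^{1/2}$$

*iterations. It has not stopped by then, and the function value at the crossing tends to $H(1)>0$.*

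*Proof* By (29), $\gamma>1$ on $[\bar X,0]$, and $\gamma$ has a negative derivative on $[0,1)$. Also $ds/\ell=(2b/(1-X))^{1/3}dX$. Theorem 3.1 now gives (i).

The first leg of the billiard has speed $1/\gamma_0$, so $t=\gamma_0s$ and $E=H(X)$ on it. For $\bar X<X\le1$ we have $|X|<|\bar X|$, and therefore $s(X)<\sqrt{1+4\bar X^2}\,(X-\bar X)$. This gives

$$H(X)>(X-\bar X)(1-X)\ge0.$$

Thus the first leg extends beyond $X=1$. Substituting (29) in (28) gives the count, and (27) gives the function value. Before the crossing, every gradient is either large or evaluated near $\bar x$, where $\gamma>1$. So the method does not stop. □

The FR iterates therefore pass the minimizer $(1,1)$ on the wall of the valley and continue beyond it. For the extended Rosenbrock function with the repeated initial point used in [6], all pairs of coordinates remain equal. The corollary then applies with $\varepsilon$ replaced by $\varepsilon\sqrt{2/n}$.

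The two methods depend on the initial point in different ways. In (14), the cost of a given piece of the valley depends only on that piece. In (28), it also depends on the speed and height inherited from the start of the run.

They can also select different wells. Let $s$ be signed arc length on the parabola $Y=X^2$. Choose a smooth $\phi$ with $\phi=-s+2\cos s$ on the arc $-1\le s\le20$, and start at $s=0$. For small fixed $\varepsilon$ and large $\kappa$, Theorem 3.1 shows that the ZA method stops near the first local minimizer on the floor, $s=7\pi/6$. For FR,

$$E=\frac s2+2(1-\cos s)>0\qquad(0<s\le20).$$

By Theorem 4.1, the FR iterates pass that well. At $s=16$ their function value is $-6+o(1)$, which is below the bottom of the first well, $-7\pi/6-\sqrt3$.

## 6 Conclusion

We determined the limits of the restarted HS method and the FR method in a narrow valley with one stiff direction and definite curvature, under exact line search. Away from critical points, the ZA method follows steepest descent on the floor, restarts once in every four iterations, and has the $\kappa^{1/3}$ count (14). Its threshold lies in the best of the three windows of Table 2. The FR method follows a geodesic billiard while that billiard is regular, and has the $\kappa^{1/2}$ count (28).

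The results do not cover the Wolfe line searches with fixed tolerance used in the experiments of [6]. Nor do they cover valleys with several stiff directions or inflection points, degenerate bounces, or the HS method without restarts.
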